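# Multi-facet Bandits with Missing Sub-rewards: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-facet bandit, the learner plays one arm from each of $K$ bandits and receives a noisy final reward with mean $H(h_1(x^1),\dots,h_K(x^K))$. Ban, He and Cook allow the sub-rewards $h_k(x^k)$ to be missing, but their regret bound needs all of them. We study what missing sub-rewards cost.

Suppose that the arm sets are fixed compact metric spaces, each $h_k$ is Lipschitz, $H$ is monotone with smoothness $\beta\ge1$, and sub-reward $k$ is revealed with a known probability $p_k$. For fixed $K$ and $\beta$, we determine the minimax regret up to logarithms, for all such arm sets and probabilities.

With facets of dimension $\rho\ge1$ and no sub-rewards, it is $T^{1-1/(D+2)}$, where $D=\rho\max(1,K/\beta)$. Thus the dimensions add under the original Lipschitz assumption, and the single-bandit rate returns exactly when $\beta\ge K$. If $1<\beta<K$ and $\beta\le\rho$, the exponent has two plateaus as sub-rewards become more frequent, and fewer than $T^{1/\beta}$ observations per facet restore the single-bandit rate. The same rates hold for facets in the neural tangent kernel space. For these facets we also give a weaker upper bound that allows changing arm sets and non-monotone $H$.

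## 1 Introduction

Many recommendations have several parts. A shop offers a bundle of products, and a doctor prescribes a drug together with a diet. Ban, He and Cook [3] model such decisions as *multi-facet bandits*. Each part is a bandit with its own sub-reward, and an unknown Lipschitz function turns the $K$ sub-rewards into a final reward. For their algorithm MuFasa, they state an $\widetilde{\mathcal O}((K+1)\sqrt T)$ regret bound, with the effective dimension suppressed. This is $K+1$ times their bound for one bandit.

The main challenge raised in [3] is that sub-rewards are only partially available. A customer may rate the bundle and none of its items. The analysis in [3] assumes that all sub-rewards are observed, while the experiments suggest that little is lost without them. It is therefore natural to ask when $K$ facets cost only a multiple of one bandit.

The answer depends on the smoothness of the final reward function. Suppose each facet has one small region where its sub-reward is higher by $a$, and the final reward rises only if all $K$ regions are hit together. A Lipschitz function can pay about $a$ for this coincidence. A function with $\beta\le K$ derivatives can pay only about $a^\beta$. A revealed sub-reward, however, exposes the region in its own facet. We show that such examples account for the whole difficulty of the monotone problem with fixed arms.

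Our contributions, for fixed $K$ and $\beta$, are as follows.

(1) **Lower bound.** We define an explicit quantity $\Psi$ from the packing numbers of the arm sets, the smoothness, and the availability probabilities. Every algorithm has worst-case regret $\Omega(\Psi)$, even with fixed arms and a known monotone $H$ (Theorem 5.2).

(2) **Algorithm.** For fixed arms and an unknown monotone $H$, our algorithm TopGrid has regret $\widetilde{\mathcal O}(1+\Psi)$ (Theorem 5.4). The analysis builds a sparse grid that estimates each combination of arms using only combinations that are at least as good.

(3) **Rates.** In the same setting, we compute the exponents for permanently hidden sub-rewards and, for equal facets of dimension at least $\beta$, for rarely revealed ones (Section 6). In particular, Lipschitz continuity alone permits no bound of the form "a function of $K$ times the single-bandit minimax regret".

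(4) **General setting.** For sub-reward classes of small metric entropy, we give an upper bound with adversarial arm sets and non-monotone $H$ (Theorem 5.5). For equal neural tangent kernel facets, its exponent of average regret is optimal up to a factor that tends to 1 as the dimension grows.

## 2 Related Work

**Nonparametric bandits.** The minimax regret of one Lipschitz bandit of dimension $\rho$ is about $T^{1-1/(\rho+2)}$ [10]. Kernel analogues appear in [13, 16]. Our lower bound uses the standard hidden-bump argument of [10, 13].

**Composite rewards.** Grey-box optimization exploits observed intermediate values [1, 17], and [6] lets the learner choose which ones to evaluate. Li and Scarlett [12] prove upper and lower bounds for noise-free function networks in which every intermediate value is observed. Ye et al. [18] ask, for Gaussian process models, when observing the inner function helps. We know of no earlier minimax rate for intermittently observed sub-rewards.

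**Other structured settings.** Factored bandits [19] have product arm sets and only a final reward. Their guarantees depend on gaps that hold uniformly over the other coordinates, and these gaps may be zero here. In regression with composite functions, the dimensions of the inner functions do not add [14]. Our results show that in bandits they can.

**Borrowed tools.** We use Smolyak's sparse grids [15], farthest-point traversal [9], elimination with experimental design and robust importance weighting [7], and exponential weights [2]. What we add is the quantity $\Psi$, and a grid built from the best arms downward and truncated according to the observed sub-rewards.

## 3 Problem Definition

There are $T\ge3$ rounds. Facet $k\in[K]$ has a known compact metric space $(\mathcal X_k,\mathrm{dist}_k)$ of diameter at most 1. In round $t$, the learner sees arm sets $\mathbf X_t^k\subseteq\mathcal X_k$, plays $x_t\in\mathbf S_t=\prod_k\mathbf X_t^k$, and observes
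$$R_t=\mathcal H(x_t)+\epsilon_t,\qquad \mathcal H(x)=H\big(h_1(x^1),\dots,h_K(x^K)\big).$$
The $\epsilon_t$ are independent standard Gaussians. The regret is
$$\mathbf{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathbf S_t}\mathcal H(x)-\mathcal H(x_t)\Big).$$
The arms are *fixed* if $\mathbf X^k_t=\mathcal X_k$ for all $t$ and $k$.

Let $\beta=\ell+\theta\ge1$ be known, with $\ell$ an integer and $\theta\in(0,1]$. We make two assumptions.

1. Each $h_k:\mathcal X_k\to[0,1]$ is 1-Lipschitz.
2. **$\beta$-smoothness.** The function $H:[0,1]^K\to[-1,1]$ satisfies $H(0)=0$. Its partial derivatives up to order $\ell$ are bounded by 1, and those of order $\ell$ are $\theta$-Hölder with constant 1 in the Euclidean norm.

The case $\beta=1$ is the Lipschitz assumption of [3] with $\bar C=1$. We call $H$ *monotone* if it is nondecreasing in each coordinate. Unless stated otherwise, constants $c,C>0$ depend only on $K$ and $\beta$.

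**Availability of sub-rewards.** As in [3], sub-rewards carry no noise. After round $t$, the value $h_k(x_t^k)$ is revealed with a known probability $p_k\in[0,1]$, independently of everything else.

**Complexity of the problem.** Let $N_k(a)$ be the largest number of points of $\mathcal X_k$ at pairwise distance at least $a$. For nonempty $I\subseteq[K]$ and $a\in[0,1]^I$, define
$$\omega(a)=a_{(1)}\cdots a_{(\ell)}\,a_{(\ell+1)}^{\theta}=\min\Big\{\prod_{k\in I}a_k^{w_k}:\ 0\le w_k\le1,\ \sum_k w_k\le\beta\Big\}.\tag{1}$$
Here $a_{(1)}\le a_{(2)}\le\cdots$ are the sorted entries, padded with ones. The function $\omega$ is nondecreasing, is homogeneous of degree $\min(\beta,|I|)$, and is at most $\min_k a_k$. Deleting a coordinate cannot decrease it.

A *needle* is a pair $(I,a)$ with $a\in(0,1]^I$ and $N_k(a_k)\ge2$ for all $k\in I$. Its *height* is $\omega(a)$. Its *search time* is
$$\tau(I,a)=\min\Big\{\frac{\prod_{k\in I}N_k(a_k)}{\omega(a)^2},\ \min_{k\in I}\frac{N_k(a_k)}{p_k}\Big\},$$
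with $1/0=\infty$. The two terms correspond to searching with final rewards and with sub-rewards.

Let $\tau(\varepsilon)$ be the supremum of the search times of needles of height at least $\varepsilon$, or 0 if there are none. Finally, set
$$\Psi=\sup_{(I,a)}\ \omega(a)\min\{T,\tau(I,a)\}=\sup_{0<\varepsilon\le1}\ \varepsilon\min\{T,\tau(\varepsilon)\}.\tag{2}$$

## 4 Proposed Algorithm

TopGrid is designed for fixed arms and monotone $H$. We first describe its reward model, then its use of sub-rewards, and then its use of final rewards.

### 4.1 Reward model

For combinations $x,y$ and $J\subseteq[K]$, let $x[J\leftarrow y]$ take its coordinates in $J$ from $y$ and the rest from $x$. The mixed difference of a function $g$ is
$$\square_I\,g(x,y)=\sum_{J\subseteq I}(-1)^{|J|}g(x[J\leftarrow y]).$$
Let $\mathbf Y=\prod_kY_k$ be a finite product of arm sets, let $b\in[0,1]^K$, and put $s_k(x,y)=\min\{\mathrm{dist}_k(x^k,y^k),5b_k\}$. Define $\mathcal G(\mathbf Y,b)$ as the set of all $g:\mathbf Y\to\mathbb R$ such that
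$$|\square_I\,g(x,y)|\le2^K\omega\big((s_k(x,y))_{k\in I}\big)\qquad\text{for all }x,y\in\mathbf Y\text{ and }I\neq\emptyset.$$

**Lemma 4.1.** *If each $h_k$ varies by at most $5b_k$ on $Y_k$, then $\mathcal H\in\mathcal G(\mathbf Y,b)$, whether or not $H$ is monotone.*

*Proof.* The quantity $\square_I\mathcal H(x,y)$ is a mixed difference of $H$ over a box with sides at most $s_k$, $k\in I$. Write it as an integral of a derivative along the $\min(\ell,|I|)$ coordinates with smallest $s_k$. If $|I|\le\ell$, the integrand is bounded by 1. Otherwise it is a mixed difference of a $\theta$-Hölder function in the remaining coordinates, and so is bounded by $2^{|I|-\ell-1}s_{(\ell+1)}^\theta$. ∎

### 4.2 Screening with sub-rewards

*Farthest-point traversal* starts from any point and repeatedly adds a point farthest from those already chosen. Suppose $q$ centers have been chosen and their covering radius is $b>0$. Then these centers and the next point are at pairwise distance at least $b$.

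The procedure $\mathrm{Screen}(A,n)$ takes a finite set $A$ of combinations. For each facet $k$, it does the following.

1. Let $P_k$ be the projection of $A$ on facet $k$. Choose $q_k=\min\{|P_k|,\max(1,\lfloor p_kn\rfloor)\}$ centers in $P_k$ by traversal. Let $b_k$ be their covering radius.
2. If $q_k=1$, set $Y_k=P_k$.
3. Otherwise, for each center, play a member of $A$ containing it until its sub-reward is revealed. Let $m_k$ be the largest of these values. Let $Y_k$ consist of the arms of $P_k$ whose nearest center has value at least $m_k-b_k$.

It returns $\mathbf Y=\prod_kY_k$ and $b$.

**Lemma 4.2.** *Screen takes at most $Kn$ rounds in expectation. Each $Y_k$ contains every maximizer of $h_k$ on $P_k$, and $h_k$ varies by at most $3b_k$ on $Y_k$. Moreover, either $b_k=0$ or $N_k(b_k)>\max(1,p_kn)$.*

*Proof.* If $q_k=1$, no round is played and the variation is at most $2b_k$. If $q_k\ge2$, the expected number of rounds is $q_k/p_k\le n$. A maximizer has value at least $m_k$, so its nearest center has value at least $m_k-b_k$. All values on $Y_k$ lie in $[m_k-2b_k,m_k+b_k]$.

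Finally, if $b_k>0$, then $q_k<|P_k|$, and so $N_k(b_k)\ge q_k+1>\max(1,p_kn)$. ∎

### 4.3 Estimation with final rewards

Let $L=C(\ln T)^K\ge1$ be the number given by Lemma 5.3 below, and set
$$\bar\Psi=1+\Psi,\qquad\Delta_i=2^{-i},\qquad\eta_i=\frac{\Delta_i}{32L},\qquad n_i=\frac{\bar\Psi}{\eta_i}.$$
Phase $i$ starts with an active set $A_i$. After screening returns $(\mathbf Y_{i+1},b)$, the candidates are $B_i=A_i\cap\mathbf Y_{i+1}$. We compare them with an arbitrary reference $x^\circ\in B_i$, and we may sample from the *previous* active set $A_{i-1}$.

Specifically, we look for a distribution $\mu$ on $A_{i-1}\cap\mathbf Y_{i+1}$, and vectors $v^x$ on its support, such that for every $x\in B_i$,
$$\sup_{g\in\mathcal G(\mathbf Y_{i+1},b)}\Big|g(x)-g(x^\circ)-\sum_yv^x_y\,g(y)\Big|\le\frac{\Delta_i}{16},\qquad\sum_y\frac{(v_y^x)^2}{\mu_y}\le\frac{L^2\bar\Psi\Delta_i}{8}.\tag{3}$$
This is a convex feasibility problem involving only known quantities.

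> **Algorithm 1: TopGrid** (stop after $T$ rounds)
>
> Keep $T$ arms of each facet by traversal, or all arms if there are fewer. Let $\mathbf Y_{-1}=\mathbf Y_0=A_{-1}=A_0$ be the product of the kept sets.
>
> For $i=0,1,\dots$, while $n_i<T$:
>
> 1. Set $(\mathbf Y_{i+1},b)=\mathrm{Screen}(A_i,n_i)$ and $B_i=A_i\cap\mathbf Y_{i+1}$.
> 2. Solve (3). If $B_i$ is empty or (3) is infeasible, play arbitrarily from now on.
> 3. Play $\lceil8(K+2)\ln T\rceil$ batches, each of $\lceil256L^2\bar\Psi/\Delta_i\rceil$ independent draws $x_t\sim\mu$.
> 4. For $x\in B_i$, let $\widehat{\mathcal H}(x)$ be the median of the batch means of $v^x_{x_t}R_t/\mu_{x_t}$.
> 5. Set $A_{i+1}=\{x\in B_i:\max_{B_i}\widehat{\mathcal H}-\widehat{\mathcal H}(x)\le3\Delta_i/4\}$.
>
> Once $n_i\ge T$, play any member of $A_i$ until the end.

## 5 Regret Analysis

We begin with the lower bound. Lemmas 5.1 and 5.3 and Theorem 5.5 are proved in the Appendix.

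**Lemma 5.1.** *Let $I\ne\emptyset$ and $a\in(0,1]^I$. For each $k\in I$, suppose we have $M_k\ge2$ functions $\mathcal X_k\to[0,a_k]$, each attaining $a_k$, no two of which are positive at the same arm. Then there is a monotone $\beta$-smooth $H$ with the following property. With fixed arms, every algorithm, even one that knows $H$, has*
$$\mathbf{Reg}\ge c\,\omega(a)\min\Big\{T,\ \frac{\prod_{k\in I}M_k}{\omega(a)^2},\ \min_{k\in I}\frac{M_k}{p_k}\Big\}$$
*for some choice of the $h_k$, $k\in I$, among the given functions, with $h_k=0$ for $k\notin I$.*

**Theorem 5.2.** *With fixed arms, there is a monotone $\beta$-smooth $H$ such that every algorithm, even one that knows $H$, has $\mathbf{Reg}\ge c\Psi$ for some 1-Lipschitz $h_1,\dots,h_K$.*

*Proof.* We may assume $\Psi>0$. Take a needle $(I,a)$ attaining at least half of the first supremum in (2). In each facet $k\in I$, take $N_k(a_k)$ points $z$ at pairwise distance at least $a_k$. The functions $(a_k/2-\mathrm{dist}_k(\cdot,z))_+$ are 1-Lipschitz and are positive on disjoint sets. Apply Lemma 5.1 to $a/2$, and use $2^{-\beta}\omega(a)\le\omega(a/2)\le\omega(a)$. ∎

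The bound is unchanged if only the finitely many points $z$ are offered. It therefore applies to the finite arm sets of [3].

The upper bound rests on the next lemma. Part (b) keeps exploration cheap, and part (c) ties the size of the design to the search time.

**Lemma 5.3.** *There is $L=C(\ln T)^K\ge1$ with the following property. Let $\eta\in[1/T,1]$ and $n\ge\tau(\eta)$. Let $b\in[0,1]^K$ satisfy*
$$b_k<\eta\quad\text{or}\quad N_k(b_k)>\max(1,p_kn)\qquad\text{for each }k.\tag{4}$$
*Let $\mathbf Y=\prod_kY_k$ be finite, with any linear order on each $Y_k$. Then there are a set $G\subseteq\mathbf Y$ and vectors $c^x\in\mathbb R^G$, $x\in\mathbf Y$, each with entries summing to 1, such that:*

*(a) $\|c^x\|_1\le L$, and $|g(x)-\sum_yc^x_yg(y)|\le L\eta$ for all $g\in\mathcal G(\mathbf Y,b)$;*

*(b) if $c^x_y\ne0$, then $y^k\succeq x^k$ for every $k$;*

*(c) $|G|\le\max(1,Ln\eta^2)$.*

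**Theorem 5.4.** *With fixed arms and an unknown monotone $\beta$-smooth $H$, TopGrid satisfies*
$$\mathbf{Reg}\le C(1+\Psi)(\ln T)^{2K+2}.$$

*Proof.* **Initial restriction.** Suppose the arms kept in facet $k$ have covering radius $r>0$. Then $N_k(r)>T$, so the needle $(\{k\},r)$ shows that $rT\le\Psi$. Since $H$ is 1-Lipschitz in each coordinate, restricting to $\mathbf Y_0$ costs at most $K\Psi$.

Let $x_*\in\mathbf Y_0$ maximize every $h_k$ over the kept arms, and let $\mathrm{gap}(x)=\mathcal H(x_*)-\mathcal H(x)$. By monotonicity, $\mathrm{gap}(x)\in[0,1]$ on $\mathbf Y_0$. Consider the invariant
$$x_*\in\mathbf Y_i,\qquad\{x\in\mathbf Y_i:\mathrm{gap}(x)\le\Delta_i\}\subseteq A_i\subseteq\{x\in\mathbf Y_i:\mathrm{gap}(x)\le2\Delta_i\}.\tag{5}$$
It holds for $i=-1,0$. Suppose that it holds up to $i$ and that phase $i$ is run. Then $\mathbf Y_{i+1}\subseteq\mathbf Y_i$. By Lemmas 4.1 and 4.2, we have $x_*\in B_i$ and $\mathcal H\in\mathcal G(\mathbf Y_{i+1},b)$.

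**Feasibility of (3).** Since $n_i<T$, we have $\eta_i>1/T$. By (2), $\min\{T,\tau(\eta_i)\}\le n_i$, and hence $\tau(\eta_i)\le n_i$. Lemma 4.2 gives (4). We may therefore apply Lemma 5.3 to $\mathbf Y_{i+1}$, ordering each facet by its true sub-reward.

Let $x\in B_i$ and $c^x_y\ne0$. By (b) and monotonicity,
$$\mathrm{gap}(y)\le\mathrm{gap}(x)\le2\Delta_i=\Delta_{i-1}.$$
Thus $y\in A_{i-1}$ by (5).

Take $\mu$ uniform on $G\cap A_{i-1}$ and $v^x=c^x-c^{x^\circ}$. By (a), the bias is at most $2L\eta_i=\Delta_i/16$. If $|G|=1$, then $v^x=0$. Otherwise,
$$\sum_y\frac{(v^x_y)^2}{\mu_y}\le4L^2|G|\le4L^3n_i\eta_i^2=\frac{L^2\bar\Psi\Delta_i}{8}.$$
So (3) is feasible. The true orders are used only to prove this. The rest of the argument applies to whichever solution the algorithm finds.

**The invariant.** We have $\mathbb E[R_t^2\mid x_t]\le2$. Hence each batch mean has expectation $\sum_yv^x_y\mathcal H(y)$ and variance at most $\Delta_i^2/1024$. By Chebyshev's inequality, it deviates by more than $\Delta_i/16$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $T^{-K-2}$.

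Since $|B_i|\le T^K$, with probability at least $1-T^{-2}$,
$$\big|\widehat{\mathcal H}(x)-\mathcal H(x)+\mathcal H(x^\circ)\big|\le\Delta_i/8\qquad\text{for all }x\in B_i.$$
On this event, every estimated gap is within $\Delta_i/4$ of the true gap. Step 5 then keeps all candidates with gap at most $\Delta_i/2$ and none with gap above $\Delta_i$. This proves (5) for $i+1$.

**Summing the regret.** As $n_i\ge2^i$, there are at most $1+\log_2T$ phases. The event that (5) ever fails therefore contributes at most 1. While (5) holds:

- Screening in phase $i$ costs at most $2\Delta_iKn_i=64KL\bar\Psi$ in expectation.
- Step 3 plays gaps at most $4\Delta_i$, and so costs at most $CL^2\bar\Psi\ln T$.
- The final stage costs at most $2\Delta_iT\le2\Delta_in_i=64L\bar\Psi$.

Summing over the phases proves the theorem. ∎

The search time also controls the general setting, at the cost of a power of the accuracy that does not depend on the arm spaces.

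**Theorem 5.5.** *Suppose each $h_k$ lies in a known class of 1-Lipschitz functions that has, for every $\varepsilon\in(0,1]$, a sup-norm $\varepsilon$-cover of size at most $\exp(C_0\varepsilon^{-2})$. Let $H$ be $\beta$-smooth, not necessarily monotone. Let the arm sets be finite and chosen by an adaptive adversary. For every $\eta\in[1/T,1]$, there is an algorithm with*
$$\mathbf{Reg}\le C(\ln T)^{2K}\Big(\eta T+\eta^{-2K-1}\big(\tau(\eta)+\eta^{-2}\big)\Big),$$
*where $C$ also depends on $C_0$.*

## 6 Case Studies

We now evaluate $\Psi$ for facets of *dimension* $\rho_k\ge1$, meaning that $N_k(a)\asymp a^{-\rho_k}$. Let $\mathbf{Reg}^*$ be the minimax regret for fixed arms and monotone $\beta$-smooth $H$. In this section, constants may also depend on the arm spaces.

### 6.1 Result 1: Permanently hidden sub-rewards

**Corollary 6.1.** *Let $p_k=0$ on a nonempty set $U$ of facets and $p_k=1$ elsewhere. Set*
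$$D=\max\Big\{\max_{k\in U}\rho_k,\ \frac1\beta\sum_{k\in U}\rho_k\Big\},\qquad Q=\max\Big\{D+2,\ \max_{k\notin U}\rho_k\Big\}.$$
*Then $\mathbf{Reg}^*=\widetilde\Theta(T^{1-1/Q})$.*

*Proof.* Consider a needle of height at least $\varepsilon$.

If $I\subseteq U$, the weights $w_k=\rho_k/D$ are feasible in (1). Hence $\prod_{k\in I}a_k^{-\rho_k}\le\varepsilon^{-D}$, and the search time is $\mathcal O(\varepsilon^{-D-2})$. For small $\varepsilon$, this order is attained by a single facet or by $I=U$ with equal $a_k$.

If $I$ contains some $k\notin U$, the search time is at most $N_k(\varepsilon)$, with equality for the needle $(\{k\},\varepsilon)$.

Thus $\tau(\varepsilon)\asymp\varepsilon^{-Q}$ for small $\varepsilon$, and $\Psi\asymp T^{1-1/Q}$. Apply Theorems 5.2 and 5.4. ∎

In particular, $m$ hidden facets of equal dimension have the exponent of one hidden facet exactly when $\beta\ge m$, provided no observed facet has larger dimension.

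### 6.2 Result 2: Rarely revealed sub-rewards

**Corollary 6.2.** *Let all facets have dimension $\rho$, and let $\beta\le\min(K,\rho)$. Let $p_k=p=T^{u-1}$ with $u\in[0,1]$, so that each facet reveals $T^u$ sub-rewards on average. Then $\mathbf{Reg}^*=\widetilde\Theta(T^{1-e(u)})$, where:*

| Range of $u$ | $e(u)$ |
|---|---|
| $0\le u\le\frac{\rho}{K\rho+2\beta}$ | $\frac{\beta}{K\rho+2\beta}$ |
| $\frac{\rho}{K\rho+2\beta}\le u\le\frac{\rho}{\beta(\rho+2)}$ | $\frac{\beta u}{\rho}$ |
| $\frac{\rho}{\beta(\rho+2)}\le u\le\frac{\rho}{\rho+2}$ | $\frac1{\rho+2}$ |
| $\frac{\rho}{\rho+2}\le u\le1$ | $\frac u\rho$ |

*Proof.* Consider a needle of height at least $\varepsilon$. If $|I|\le\beta$, then $\prod_ka_k\ge\varepsilon$ and every $a_k\ge\varepsilon$. If $|I|>\beta$, then (1) gives $\prod_ka_k\ge\varepsilon^{K/\beta}$ and $\max_ka_k\ge\varepsilon^{1/\beta}$. Therefore $\tau(\varepsilon)=\mathcal O(\tilde\tau(\varepsilon))$, where
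$$\tilde\tau(\varepsilon)=\max\Big\{\min\Big(\varepsilon^{-\rho-2},\frac{\varepsilon^{-\rho}}p\Big),\ \min\Big(\varepsilon^{-K\rho/\beta-2},\frac{\varepsilon^{-\rho/\beta}}p\Big)\Big\}.\tag{6}$$
For small $\varepsilon$, the two terms are attained up to constants by $(\{1\},\varepsilon)$ and by $I=[K]$ with $a_k=\varepsilon^{1/\beta}$.

Since $\rho\ge\beta$, the function $\varepsilon\tilde\tau(\varepsilon)$ is nonincreasing. So $\Psi\asymp\varepsilon T$ at the solution of $\tilde\tau(\varepsilon)=T$. This solution is $T^{-e(u)}$, with
$$e(u)=\min\Big\{\max\Big(\frac1{\rho+2},\frac u\rho\Big),\ \max\Big(\frac\beta{K\rho+2\beta},\frac{\beta u}\rho\Big)\Big\},$$
which is the function in the table. ∎

For $1<\beta<K$, all four ranges have positive length. On the first plateau, sub-rewards are too rare to help. On the second, they have exposed the joint needles but not those in a single facet. The regret is then that of one noisy bandit, and $T^{\rho/(\beta(\rho+2))}<T^{1/\beta}$ observations per facet suffice to reach it.

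### 6.3 Result 3: Neural facets

Let $\mathcal X_k$ be the unit sphere $\mathbb S^d$. The neural tangent kernel (NTK) of a ReLU network with at least three layers has eigenvalues of order $j^{-(d+1)}$ on harmonics of degree $j$. Its reproducing kernel Hilbert space is the $L^2$-Sobolev space $W^{(d+1)/2}(\mathbb S^d)$, up to equivalence of norms [4, 8]. We call facet $k$ *neural* if $h_k$ takes values in $[0,1]$ and lies in a known ball of this space centered at zero.

**Corollary 6.3.** *Corollaries 6.1 and 6.2 hold for neural facets, with dimension $\rho=2d$. Under the conditions of Corollary 6.2, but with adversarial finite arm sets and without monotonicity, the minimax regret lies between*
$$\Omega\big(T^{1-e(u)}\big)\quad\text{and}\quad\widetilde{\mathcal O}\big(T^{1-\kappa e(u)}\big),\qquad\kappa=\frac d{d+(K+1)\beta}.$$

*Proof.* By the Sobolev embedding, $h_k$ is 1-Lipschitz for the metric $\min(1,C\|x-x'\|^{1/2})$, which has dimension $2d$. So Theorem 5.4 applies.

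For the lower bounds, take a smooth bump of Euclidean radius $w\le1$ and height $\sqrt w$. Its $W^m$ norm is $\mathcal O(w^{(d+1)/2-m})$ for each integer $m\ge0$. By interpolation, its $W^{(d+1)/2}$ norm is $\mathcal O(1)$. Hence the class contains $N_k(a_k)$ disjoint bumps of height $ca_k$, and the proof of Theorem 5.2 goes through.

The Sobolev ball has sup-norm metric entropy $\mathcal O(\varepsilon^{-2d/(d+1)})$ [5], so Theorem 5.5 applies. Put $\varepsilon=T^{-e(u)}$ and $\eta=\varepsilon^\kappa$. Every power of $1/\varepsilon$ in (6) is at least $\rho/\beta$, so
$$\eta^{-2}\le\tilde\tau(\eta)\le T(\varepsilon/\eta)^{\rho/\beta}=T\eta^{2K+2}.$$
The bound of Theorem 5.5 is therefore $\widetilde{\mathcal O}(\eta T)$. ∎

With a Lipschitz $H$ and no sub-rewards, $K$ neural facets thus force regret of order $T^{1-1/(2Kd+2)}$. One neural bandit with fixed arms has regret $\widetilde\Theta(T^{1-1/(2d+2)})$. For $K\ge2$, the ratio grows polynomially in $T$. This does not contradict [3], whose theorem assumes that all sub-rewards are observed.

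## 7 Conclusion

For fixed arms and a monotone final reward, we have determined the minimax regret of multi-facet bandits up to logarithms, at every smoothness $\beta\ge1$ and for all availability probabilities. Smoothness of the final reward and a small number of sub-rewards can each remove the cost of searching all facets jointly.

Two limitations remain. With changing arms or non-monotone $H$, our bounds leave a polynomial gap. Also, our constants are exponential in $K$, and TopGrid, like MuFasa, enumerates the combinations of arms.

## 8 Appendix

### Proof of Lemma 5.1

**The final reward function.** Let $\sigma=a_{(\ell+1)}$, which equals 1 if $|I|\le\ell$. Define
$$H(r)=\frac{\sigma^\beta}{2\sqrt K}\prod_{k\in I}\big(1-e^{-r_k/\sigma}\big).$$
This function is monotone, and it vanishes if $r_k=0$ for some $k\in I$. Its partial derivatives of order $j$ are bounded by $\sigma^{\beta-j}/(2\sqrt K)$. Using this for $j=\ell$ and $j=\ell+1$, a derivative of order $\ell$ changes between $r$ and $r'$ by at most
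$$\sigma^\theta\min(1,\|r-r'\|/\sigma)\le\|r-r'\|^\theta.$$
So $H$ is $\beta$-smooth.

For $s\ge0$ we have $\frac12\min(1,s)\le1-e^{-s}\le\min(1,s)$. Also $\sigma^\beta\prod_{k\in I}\min(1,a_k/\sigma)=\omega(a)$. Hence $c\,\omega(a)\le H(a)\le\omega(a)$.

**The environments.** Let $z$ index the $M=\prod_kM_k$ choices of one given function in each facet of $I$. Let $Z_z$ be the set of combinations at which all chosen functions are positive. The sets $Z_z$ are disjoint. In environment $z$, the expected final reward is nonnegative, vanishes outside $Z_z$, and has maximum $H(a)$.

Consider three laws of the interaction:

- $\mathbb P_z$ is the law in environment $z$.
- $\mathbb P_0$ is the law when all $h_k=0$.
- $\mathbb Q_z$ has the final rewards of environment $z$, but every revealed sub-reward is replaced by 0.

Let $\tau_0$ be the minimum in the statement. Fix a round $t\le\lceil\tau_0/(16K)\rceil\le T$, so that $t-1\le\tau_0/(16K)$. Let $E_z$ be the event that either $x_t\in Z_z$, or some earlier round revealed the sub-reward of a facet in $I$ at an arm where its chosen function is positive. Outside $E_z$, the laws $\mathbb P_z$ and $\mathbb Q_z$ agree up to the choice of $x_t$. Hence $\mathbb P_z(E_z)=\mathbb Q_z(E_z)$.

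**Averaging over $z$.** By disjointness,
$$\frac1M\sum_z\mathbb P_0(E_z)\le\frac1M+\sum_{k\in I}\frac{(t-1)p_k}{M_k}\le\frac12+\frac1{16}.$$
For the history up to the choice of $x_t$, the chain rule gives
$$\frac1M\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb Q_z)\le\frac{(t-1)\,\omega(a)^2}{2M}\le\frac1{32}.$$
By the inequalities of Pinsker and Jensen, the average of $\mathbb P_z(E_z)$ is at most $\frac12+\frac1{16}+\frac18<\frac34$. Each such round therefore has average regret at least $H(a)/4$. Summing over $t$ proves the lemma. ∎

### Proof of Lemma 5.3

**Nets built from the top.** Let $\pi_{k,0}$ send every arm of $Y_k$ to the top arm. For $j\ge1$, put $a_{k,j}=2^{1-j}b_k$. If $b_k=0$, let $\pi_{k,j}=\pi_{k,0}$.

If $b_k>0$, scan $Y_k$ from the top down. Keep an arm if its distance from every arm already kept is at least $a_{k,j}$. Let $\pi_{k,j}$ fix the kept arms and send every other arm to an earlier kept arm at distance less than $a_{k,j}$. Its image has at most $N_k(a_{k,j})$ elements.

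In all cases $\pi_{k,j}x^k\succeq x^k$. Moreover, for $j\ge1$,
$$\min\{\mathrm{dist}_k(\pi_{k,j}x^k,\pi_{k,j-1}x^k),\,5b_k\}\le5a_{k,j}.\tag{7}$$
This is immediate if $j=1$ or $b_k=0$, and follows from the triangle inequality otherwise.

**Expansion.** For $\mathbf j\in\mathbb Z_{\ge0}^K$ with support $I$, let $\pi_{\mathbf j}x=(\pi_{k,j_k}x^k)_k$ and
$$D_{\mathbf j}g(x)=\sum_{J\subseteq I}(-1)^{|J|}g(\pi_{\mathbf j-\mathbf 1_J}x).$$
The sum of these terms over $\{0,\dots,m\}^K$ telescopes to $g(\pi_{(m,\dots,m)}x)$.

For $g\in\mathcal G(\mathbf Y,b)$ and large $m$, this equals $g(x)$. Indeed, $\pi_{k,m}$ is eventually the identity if $b_k>0$, and $g$ does not depend on coordinate $k$ if $b_k=0$.

For $\mathbf j\ne0$, let $\omega_{\mathbf j}=\omega((a_{k,j_k})_{k\in I})$. By (7) and (1),
$$|D_{\mathbf j}g(x)|\le2^K5^\beta\omega_{\mathbf j},\qquad\omega_{\mathbf j}\le2^{1-\max_kj_k}.$$

**Truncation.** Let $\Lambda=\{0\}\cup\{\mathbf j\neq0:\omega_{\mathbf j}\ge\eta\}$. Then $|\Lambda|\le(2+\log_2T)^K$. Lowering $j_k$ by one either doubles an argument of $\omega$ or deletes it, so $\Lambda$ is closed downward. Define
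$$G=\bigcup_{\mathbf j\in\Lambda}\pi_{\mathbf j}(\mathbf Y),\qquad\sum_yc^x_y\,g(y)=\sum_{\mathbf j\in\Lambda}D_{\mathbf j}g(x).$$
The vector $c^x$ is supported on the points $\pi_{\mathbf j}x$ with $\mathbf j\in\Lambda$, which proves (b). Its entries sum to 1, and $\|c^x\|_1\le2^K|\Lambda|$.

Grouping the omitted terms by $m=\max_kj_k$ bounds their total by
$$2^K5^\beta\sum_{m\ge1}K(m+1)^{K-1}\min(\eta,2^{1-m})\le C\eta(\ln T)^K.$$
This proves (a).

**Size of the grid.** If $\Lambda=\{0\}$, then $|G|=1$. Otherwise take $\mathbf j\in\Lambda\setminus\{0\}$, with support $I$. For $k\in I$ we have $\eta\le\omega_{\mathbf j}\le a_{k,j_k}\le b_k$, so the second alternative of (4) holds.

Shrink the $a_{k,j_k}$ by a common factor to obtain $a'$ with $\omega(a')=\eta$. Then $N_k(a'_k)\ge N_k(b_k)>\max(1,p_kn)$ for all $k\in I$. So $(I,a')$ is a needle, and the second term of its search time exceeds $n$.

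Its search time is at most $\tau(\eta)\le n$, so the first term must be at most $n$. Hence
$$1\le|\pi_{\mathbf j}(\mathbf Y)|\le\prod_{k\in I}N_k(a'_k)\le n\eta^2.$$
Summing over $\Lambda$ proves (c). ∎

### Proof of Theorem 5.5

Put $n=\tau(\eta)+\eta^{-2}$. Let $b_k$ be the largest of $1,\frac12,\frac14,\dots$ that satisfies (4). Then $b_k\ge\eta/2$.

**Learning the sub-rewards coarsely.** If $b_k=1$ or $N_k(2b_k)=1$, then $h_k$ varies by at most $2b_k$. In this case all offered arms of facet $k$ form one group.

In any other facet, the maximality of $b_k$ gives $2\le N_k(2b_k)\le p_kn$. Call an arm of such a facet *new* if it is at distance at least $2b_k$ from every arm of that facet whose sub-reward has been revealed. Whenever a new arm is offered, play a combination containing one.

The new arms whose sub-rewards are revealed are at pairwise distance at least $2b_k$. Each facet therefore causes at most $N_k(2b_k)/p_k\le n$ such rounds in expectation. Their total regret is at most $2Kn$.

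Call the remaining rounds *regular*. In a regular round, every offered arm of such a facet has a sub-reward estimate with error less than $2b_k$. Group these arms by their estimates, using intervals of length $b_k$. Every facet now has at most $2/\eta$ groups, and $h_k$ varies by at most $5b_k$ on each group.

Apply Lemmas 4.1 and 5.3, with arbitrary orders, to every product of groups. Let $G_t\subseteq\mathbf S_t$ be the union of the resulting grids. Since $n\eta^2\ge1$, for all $x\in\mathbf S_t$ we have
$$|G_t|\le M:=(2/\eta)^KLn\eta^2,\qquad\|c^x\|_1\le L,\qquad\Big|\mathcal H(x)-\sum_yc_y^x\mathcal H(y)\Big|\le L\eta.$$

**Exponential weights.** Bounded Lipschitz functions on $[0,1]^K$ have sup-norm metric entropy $\mathcal O(\eta^{-K})$ [11]. Composing covers gives a finite family $\mathcal C$, with $\ln|\mathcal C|\le C\eta^{-K-1}$, that contains some $g_*$ within $\eta$ of $\mathcal H$. Let $x_t^g$ maximize $g\in\mathcal C$ on $\mathbf S_t$.

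Start with unit weights on $\mathcal C$, and let $\lambda=\eta^2/(ML)$. In a regular round, proceed as follows.

- With probability $\eta$, play a uniform $y\in G_t$ and set $\widehat{\mathcal H}_t(x)=|G_t|c^x_yR_t/\eta$.
- Otherwise, draw $g$ from the normalized weights $\nu_t$, play $x_t^g$, and set $\widehat{\mathcal H}_t=0$.

Then multiply the weight of each $g$ by $\exp(\lambda\widehat{\mathcal H}_t(x_t^g))$.

If $R\sim N(m,1)$ and $|m|,|s|\le1$, then $\mathbb Ee^{sR}=e^{sm+s^2/2}\le1+sm+3s^2$. Apply this with $s=\lambda|G_t|c_y^x/\eta$, which satisfies $|s|\le\eta$. Conditionally on the past and the current arm sets,
$$\mathbb E\,e^{\lambda\widehat{\mathcal H}_t(x)}\le1+\lambda\sum_yc^x_y\mathcal H(y)+\frac{3\lambda^2ML^2}{\eta}\le1+\lambda\big(\mathcal H(x)+4L\eta\big).$$
So the logarithm of the total weight grows in expectation by at most $\lambda\big(\sum_g\nu_t(g)\mathcal H(x_t^g)+4L\eta\big)$. The logarithm of the weight of $g_*$ grows in expectation by at least $\lambda\big(\max_{\mathbf S_t}\mathcal H-2\eta-L\eta\big)$. Comparing the two gives
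$$\mathbb E\sum_{t\text{ regular}}\Big(\max_{\mathbf S_t}\mathcal H-\sum_g\nu_t(g)\mathcal H(x_t^g)\Big)\le\frac{\ln|\mathcal C|}{\lambda}+(5L+2)\eta T.$$
Sampling from $G_t$ adds at most $2\eta T$, and new arms add at most $2Kn$. Finally, $\ln|\mathcal C|/\lambda\le CL^2\eta^{-2K-1}n$, which proves the theorem. ∎
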